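# A Strict Hierarchy of Functions on the Integer Lattice That Are L-Extendable through Finer Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on the integer lattice is L-extendable if it is the restriction of a $\frac12$UJ-convex function on the half-integral lattice. We ask whether this lattice is fine enough, that is, whether UJ-convex relaxations on the grids $(\frac1m\mathbb Z)^n$ yield any further functions. This amounts to asking whether L-extendability is preserved by scaling.

In this paper, we show that every grid yields new functions in every dimension $n\ge4$: for each $m\ge2$, some function has a relaxation with step $1/m$ and none with a larger step. In particular, no scaling factor $\alpha\ge2$ preserves L-extendability. The proof determines a sharp threshold, $4/m$, for an explicit family of functions. We also characterize the limit of this hierarchy. A real-valued function is a pointwise limit of functions that have a relaxation on some grid if and only if it has a diagonally dominant convex extension to $\mathbb R^n$. Passing to the limit is necessary, since an explicit integer-valued function of four variables has such an extension but no relaxation on any grid.

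**Keywords:** Discrete convex analysis; L-extendability; UJ-convexity; Scaling; Diagonal dominance

## 1. Introduction

Discrete convex analysis studies classes of functions on $\mathbb Z^n$ that behave like convex functions under the operations used in optimization [12]. One such operation is *scaling*, which sends $f$ to $f^\alpha(x):=f(\alpha x)$ for a positive integer $\alpha$. It underlies proximity-scaling algorithms. Scaling preserves $\mathrm L^\natural$-convexity [12], discrete midpoint convexity [11], and directed discrete midpoint (DDM) convexity [14]. It preserves integral convexity [2] only when $n\le2$ [10].

Hirai [5, 6] introduced L-extendable functions, which have an L-convex relaxation on a subdivision of their domain, and applied them to multiflow problems. On the integer lattice, $f$ is L-extendable exactly when $f(x)=u(2x)$ for a function $u$ that is UJ-convex in the sense of Fujishige [3]; see [11, Remark 2.5]. The case of a unit hypercube is covered by a theorem of Hirai and Iwamasa [7]. Recently, Yokoyama, Iwamasa, and Kimura [15] proved that L-extendable functions are integrally convex, and characterized those whose local convex extension is itself a relaxation.

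All of these relaxations are half-integral, although the Union-Jack division can be shrunk by any integer factor. We call $f$ *$\frac1m$UJ-extendable* if $f(x)=u(mx)$ for a UJ-convex function $u$, and ask whether any $m>2$ gives a function that is not L-extendable. This happens if and only if L-extendability fails to be preserved by scaling. We have not found this question in the literature.

The known cases suggest that $m=2$ suffices. Every real-valued function on a unit hypercube has a half-integral relaxation [7, 9]. The standard L-extendable functions on the lattice, namely 2-separable convex functions and $\mathrm L^\natural$-convex functions with sign changes of variables, form classes closed under scaling. In dimension two, the whole class is closed under scaling [11, Remark 2.5 and Theorem 4.2]. Finally, finer grids give nothing new for the Freudenthal division, which is the type A counterpart of the type C Union-Jack division [8].

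We first show that no grid suffices in dimension four. The function
$$5\sum_{1\le i<j\le4}(x_i+x_j)^2+20x_4^2+(-1)^{x_1+x_2+x_3+x_4}$$
has a smooth extension with a diagonally dominant Hessian, and is therefore integrally convex. Yet it is not $\frac1m$UJ-extendable for any $m$ (Theorem 1). The obstruction is that two of any three integers have the same parity. For a UJ-convex function, this fact bounds third differences by certain second differences (Theorem 2).

We then prove our main result: for $n\ge4$ and every $m\ge2$, some function is $\frac1m$UJ-extendable but is not $\frac1k$UJ-extendable for any $k<m$ (Theorem 5). The proof matches the obstruction with a construction, including the constant (Theorem 4). Consequently, scaling can destroy L-extendability, even for functions in the subclass characterized in [15].

Finally, we prove in every dimension that the real-valued pointwise limits of functions in the hierarchy are exactly the restrictions of diagonally dominant convex functions (Theorem 6).

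The closest earlier separation is a four-variable example of Kolmogorov [9], for which bisubmodular relaxations are tighter than submodular ones. It compares two kinds of relaxation on the same grid, both of which exist. The connection between diagonal dominance and DDM-convexity is due to Tamura and Tsurumi [14]. Our constructions start from the known relaxation of quadratic functions used in roof duality [4, 9] and for 2-separable convex functions [5].

## 2. Preliminaries

This section introduces relaxations on finer grids and diagonally dominant functions.

### 2.1. Notation

We write $[n]:=\{1,\dots,n\}$ and denote the $i$th unit vector by $e_i$. For $y\in\mathbb Z^n$, let $s_i=s_i(y):=(-1)^{y_i}$. The indicator of a condition $Q$ is $\mathbf 1\{Q\}$. A *box* $B\subseteq\mathbb Z^n$ is a product of finite or infinite integer intervals, each with at least two points. Its convex hull is $\overline B$.

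For a function $a$ and a vector $v$, put $D_va(y):=a(y+v)-a(y)$ and $D_i:=D_{e_i}$. We also put
$$d_i:=e_i-\sum_{j\ne i}e_j,\qquad S_i:=D_iD_{d_i},\qquad T_{ijk}:=D_iD_jD_k .$$
For a smooth function $F$, the symbols $F_{ij}$ and $F_{ijk}$ denote partial derivatives.

### 2.2. UJ-convexity and relaxations on finer grids

The *Union-Jack division* of $\mathbb R^n$ is cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i\pm y_j\in2\mathbb Z$. Each of its $n$-dimensional simplices has vertices $v_0,\dots,v_n$, where all coordinates of $v_0$ are odd and $v_k=v_{k-1}\pm e_{\pi(k)}$ for a permutation $\pi$.

Let $u:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$. Its *simplicial extension* $\hat u$ is defined at each point by affine interpolation over the smallest simplex containing that point. For $z\in(\frac12\mathbb Z)^n$, let $[z]_{\rm odd}$ and $[z]_{\rm even}$ be obtained by rounding each nonintegral coordinate to the adjacent odd and even integer, respectively. The function $u$ is *UJ-convex* if
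$$u(y)+u(y')\ge u\Big(\Big[\frac{y+y'}2\Big]_{\rm odd}\Big)+u\Big(\Big[\frac{y+y'}2\Big]_{\rm even}\Big)\qquad(y,y'\in\mathbb Z^n).\tag{1}$$
This property is preserved by changing the sign of a variable, fixing a variable, and adding a dummy variable.

**Proposition 1** ([6, Theorem 4.5 and Example 12]; see also [15, Proposition 1])**.** *The function $u$ is UJ-convex if and only if $\hat u$ is convex.*

**Definition 1.** Let $m$ be a positive integer. A function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is *$\frac1m$UJ-extendable* if there is a UJ-convex function $u$ with $f(x)=u(mx)$ for all $x\in\mathbb Z^n$. The function $x\mapsto u(mx)$ on $(\frac1m\mathbb Z)^n$ is then a *relaxation of $f$ with step $1/m$*. We denote the class of these functions $f$ by $\mathcal E_m$.

Thus $\mathcal E_1$ consists of the UJ-convex functions, and $\mathcal E_2$ consists of the L-extendable functions. The Union-Jack division refines its dilation by any positive integer $k$. Hence, if $u$ is UJ-convex, the convex function $y\mapsto\hat u(y/k)$ is the simplicial extension of its own restriction to $\mathbb Z^n$. It follows that
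$$\mathcal E_m\subseteq\mathcal E_{km}.\tag{2}$$

We use the following local test. It is the lattice version of the test for bisubmodularity of Ando, Fujishige, and Naitoh [1].

**Lemma 1.** *Let $u$ be finite on a box $B$ and $+\infty$ elsewhere. Then $u$ is UJ-convex if and only if the following hold whenever all points involved lie in $B$:*

- **(U1)** *$s_i(y)s_j(y)\,D_iD_ju(y)\le0$ for $i\ne j$;*
- **(U2)** *$u(y+e_i)-2u(y)+u(y-e_i)\ge0$ if $s_j(y)=-s_i(y)$ for all $j\ne i$.*

**Proof.** Condition (U1) is (1) for the two corners of the square $y+\{0,e_i,e_j,e_i+e_j\}$ at which $s_i\ne s_j$. Condition (U2) is (1) for the points $y\pm e_i$.

Conversely, $\overline B$ is a union of simplices, so it suffices to check that $\hat u$ is convex across each facet shared by two of them. Let $v_0,\dots,v_n$ be the vertices of one simplex, and let $v_k'$ replace $v_k$ in an adjacent simplex. Then
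$$v_0+v_0'=2v_1,\qquad v_k+v_k'=v_{k-1}+v_{k+1}\quad(0<k<n),\qquad v_n+v_n'=2v_{n-1}.$$
In each case, convexity across the facet means that the sum of the values of $u$ on the left is at least the corresponding sum on the right. This is (U1) for $0<k<n$ and (U2) for $k\in\{0,n\}$. ∎

### 2.3. Diagonally dominant functions

**Definition 2.** A continuous function $F:\mathbb R^n\to\mathbb R$ is *diagonally dominant* if
$$D_{ae_i}D_{bd}F(x)\ge0\tag{3}$$
for all $x\in\mathbb R^n$, $a,b\ge0$, $i\in[n]$, and $d\in\{-1,1\}^n$ whose $i$th coordinate is $1$.

For $F$ of class $C^2$, we have
$$D_vD_{v'}F(x)=\int_0^1\!\!\int_0^1 v^\top\nabla^2F(x+av+bv')\,v'\,da\,db.\tag{4}$$
In this case, (3) is therefore equivalent to the nonnegativity of the *margins*
$$\rho_iF:=F_{ii}-\sum_{j\ne i}|F_{ij}|\qquad(i\in[n]).$$
Convolution with a nonnegative smooth kernel of compact support preserves (3). Thus every diagonally dominant function is a pointwise limit of smooth ones, and is convex.

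The DDM inequality for $x,y\in\mathbb Z^n$ has the form $D_vD_{v'}f(x)\ge0$, where $v$ and $v'$ depend only on $y-x$. It holds for every diagonally dominant quadratic form [14, Theorem 5.2]. By (4) and smoothing, the restriction of any diagonally dominant function to $\mathbb Z^n$ is DDM-convex, and hence integrally convex [14, Section 3].

All our examples come from the following family.

**Example 1.** Let $n=4$, $\xi:=(1,1,1,-1)$, $A>0$, and $\delta\ge0$. For a smooth function $\varphi:\mathbb R\to\mathbb R$ with $|\varphi''|\le2A$, put
$$F(x):=A\sum_{i<j}(x_i+x_j)^2+4Ax_4^2+\frac\delta2\|x\|_2^2+\varphi(\langle\xi,x\rangle).\tag{5}$$
All second derivatives of $F$ are at most $16A+\delta$ in absolute value, and
$$F_{ij}=2A+\xi_i\xi_j\varphi''\ge0\quad(i\ne j),\qquad \rho_1F=\rho_2F=\rho_3F=\delta,\qquad \rho_4F=\delta+8A+4\varphi''.\tag{6}$$
Hence $F$ is diagonally dominant. By (4) and (6), the function $G(y):=F(y/m)$ satisfies
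$$S_1G=S_2G=S_3G=\delta/m^2.\tag{7}$$

The next lemma shows that a relaxation stays close to a smooth extension.

**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and of class $C^2$, with $|F_{ij}|\le M$ for all $i,j$. Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, with $|H-F|\le\varepsilon$ on $\mathbb Z^n$. Then $|H-F|\le3\varepsilon+2n^2M$ on $\mathbb R^n$.*

**Proof.** Fix $x$, and subtract from both functions the tangent affine function of $F$ at $x$. Then $0\le F(z)\le\frac12n^2M\|z-x\|_\infty^2$ for all $z$.

Any $x'$ with $\|x'-x\|_\infty\le1$ is a convex combination of integer points within $\ell_\infty$-distance $2$ of $x$. Hence $H(x')\le\varepsilon+2n^2M$, and this applies in particular to $x'=x$. Choosing $z\in\mathbb Z^n$ with $\|z-x\|_\infty\le\frac12$, we also obtain
$$H(x)\ge2H(z)-H(2z-x)\ge-3\varepsilon-2n^2M.\qquad∎$$

## 3. A Necessary Condition for $\frac1m$UJ-Extendability

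We bound the third differences $T_{ijk}u$ of a UJ-convex function in terms of the second differences $S_iu$. Throughout this section, $u:\mathbb Z^n\to\mathbb R$ is UJ-convex. For $i\ne j$, put
$$w_{ij}:=-\mathbf 1\{s_i=s_j\}\,D_iD_ju,\qquad W:=\sum_{i<j}w_{ij}.$$
By (U1), each $w_{ij}$ is nonnegative.

Fix $y\in\mathbb Z^n$ and $i\in[n]$. We move from $y$ to $y+d_i$ by unit steps in three stages.

1. Decrease by one, in any order, the coordinates $j$ with $s_j(y)\ne s_i(y)$.
2. Increase coordinate $i$ by one.
3. Decrease by one, in any order, the remaining coordinates $j\ne i$.

Let $y^j$ be the point reached immediately after coordinate $j$ is decreased.

**Lemma 3.** *For any such path, $S_iu(y)\ge\sum_{j\ne i}w_{ij}(y^j)$. In particular, $0\le w_{ij}(y)\le S_iu(y+e_j)$ for all $y$ and $j\ne i$.*

**Proof.** The quantity $S_iu(y)$ is the total change of $D_iu$ along the path. At $y^j$, coordinates $i$ and $j$ have the same parity. Hence the step that decreases coordinate $j$ changes $D_iu$ by $-D_iD_ju(y^j)=w_{ij}(y^j)$. After stage 1, all coordinates have the same parity, so stage 2 does not decrease $D_iu$ by (U2). This proves the first assertion, and shows that $S_iu\ge0$.

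If $s_i(y)=s_j(y)$, start at $y+e_j$ and decrease coordinate $j$ first to obtain the second assertion. Otherwise $w_{ij}(y)=0$. ∎

**Lemma 4.** *For distinct $i,j,k$,*
$$\big(1+2\cdot\mathbf 1\{s_i=s_j=s_k\}\big)\,T_{ijk}u=-\big(D_kw_{ij}+D_jw_{ik}+D_iw_{jk}\big).\tag{8}$$

**Proof.** Translation by $e_k$ does not change $s_i$ or $s_j$, so $D_kw_{ij}=-\mathbf 1\{s_i=s_j\}T_{ijk}u$. Among three signs, the number of equal pairs is three if all the signs agree, and one otherwise. ∎

For the rest of this section, let $n=4$.

**Lemma 5.** *Let $\sigma,\varepsilon\ge0$, and let $G:\mathbb Z^4\to\mathbb R$ satisfy $S_1G=S_2G=S_3G=\sigma$ and $|u-G|\le\varepsilon$ everywhere. Then every integer translate $\Lambda$ of $\{1,\dots,N\}^4$ satisfies*
$$\sum_{y\in\Lambda}W(y)\le6\sigma N^4+24\varepsilon N^3.$$

**Proof.** Let $i<j$, so that $i\le3$. By Lemma 3, the sum of $w_{ij}$ over $\Lambda$ is at most the sum of
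$$S_iu=\sigma+D_iD_{d_i}(u-G)$$
over $\Lambda+e_j$. On each of the $N^3$ lines in direction $e_i$, the last term telescopes to at most $4\varepsilon$. Summing over the six pairs proves the claim. ∎

These lemmas already exclude all grids for a single function.

**Theorem 1 (No grid suffices).** *The function*
$$f(x):=5\sum_{1\le i<j\le4}(x_i+x_j)^2+20x_4^2+(-1)^{x_1+x_2+x_3+x_4}\qquad(x\in\mathbb Z^4)$$
*has a smooth diagonally dominant extension, but it is not $\frac1m$UJ-extendable for any $m$.*

**Proof.** The function $F$ in (5) with $A=5$, $\delta=0$, and $\varphi(t)=\cos\pi t$ extends $f$. It is diagonally dominant because $\pi^2<10$.

Suppose that $f(x)=u(mx)$ with $u$ UJ-convex, and put $G(y):=F(y/m)$. Lemma 2, applied to $H(x):=\hat u(mx)$, shows that $u$ is finite and that $|u-G|\le\varepsilon$ for some constant $\varepsilon$. By (7), Lemma 5 applies with $\sigma=0$.

For each $x\in\mathbb Z^4$, the sum of $T_{123}u$ over $mx+\{0,\dots,m-1\}^3\times\{0\}$ telescopes to $T_{123}f(x)=\pm8$. Moreover, (8) gives $|T_{123}u(y)|\le W(y)+\sum_{k=1}^3W(y+e_k)$. Therefore
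$$8N^4\le\sum_{y\in\{0,\dots,mN-1\}^4}|T_{123}u(y)|\le4\sum_{y\in\{0,\dots,mN\}^4}W(y)\le96\,\varepsilon\,(mN+1)^3 .$$
This is false for large $N$. ∎

To distinguish one grid from another, we need a version of this argument with the best constant. For a positive integer $L$, let $\beta$ be the uniform probability distribution on $\{0,\dots,L-1\}^4$. Let $\theta:=\beta*\beta$ be its convolution with itself, and put
$$\mathrm E_L[a]:=\sum_{y\in\mathbb Z^4}\theta(y)a(y).$$

**Theorem 2 (A third-order necessary condition).** *There is an absolute constant $C$ such that, under the assumptions of Lemma 5, every $L\ge1$ satisfies*
$$\sigma\ge2\,\big|\mathrm E_L[T_{123}G]\big|+\big|\mathrm E_L[T_{124}G+T_{134}G]\big|-C\Big(\frac\sigma L+\frac\varepsilon{L^2}\Big).\tag{9}$$

**Proof.** Write $\mathrm E:=\mathrm E_L$. The symbols $\approx$ and $\gtrsim$ denote equality and inequality up to an additive error bounded by an absolute constant times $\sigma/L+\varepsilon/L^2$.

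We first record two properties of $\mathrm E$. For $v,v'\in\{-1,0,1\}^4$, we have $\|D_v\beta\|_1\le8/L$. Consequently,
$$\|D_vD_{v'}\theta\|_1\le64/L^2,\qquad\|D_v\theta\|_\infty\le8/L^5.$$
Summation by parts, the first bound, and $|u-G|\le\varepsilon$ give
$$\mathrm E[S_1u]\approx\sigma,\qquad\mathrm E[T_{ijk}u]\approx\mathrm E[T_{ijk}G].\tag{10}$$
The second bound and Lemma 5, with $\Lambda=\{-1,\dots,2L-1\}^4$, give
$$\sum_y|\theta(y+v)-\theta(y)|\,W(y)\approx0.\tag{11}$$
In particular, $\mathrm E[a(\cdot+v)]\approx\mathrm E[a]$ whenever $|a|\le W$.

We next express the third differences through $w_{ij}$. By (11), the mean of the right-hand side of (8) is $\approx0$. Hence
$$\mathrm E[T_{ijk}u]\approx-2\,\mathrm E\big[\mathbf 1\{s_i=s_j=s_k\}T_{ijk}u\big]=2\,\mathrm E\big[\mathbf 1\{s_i=s_k\}D_kw_{ij}\big].$$
Translation by $e_k$ reverses $s_k$. Using (11) again, we obtain
$$\mathrm E[T_{ijk}u]\approx2\,\mathrm E\big[(\mathbf 1\{s_i\ne s_k\}-\mathbf 1\{s_i=s_k\})w_{ij}\big]=-2\,\mathrm E[s_is_kw_{ij}].\tag{12}$$

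We now apply Lemma 3 with $i=1$, treating the coordinates in increasing order in stage 1 and in decreasing order in stage 3. Fix $j\in\{2,3,4\}$ and a point $z$ with $s_j(z)=s_1(z)$, and put $J:=\{k\mid 2\le k<j\}$. The starting points $y$ with $y^j=z$ are of two kinds.

- Coordinate $j$ is decreased in stage 1. This requires $s_k(z)=s_1(z)$ for all $k\in J$. When this holds, the starting points are $z+e_j+\sum_{k\in K}e_k$, where $K\subseteq J$ is arbitrary.
- Coordinate $j$ is decreased in stage 3. This requires $s_k(z)\ne s_1(z)$ for all $k\in J$. When this holds, the starting points are $z-e_1+\sum_{k\ge j}e_k+\sum_{k\in K}e_k$, where $K\subseteq J$ is arbitrary.

Thus the number of starting points is $2$ for $j=2$, is $2$ for $j=3$, and is $4\cdot\mathbf 1\{s_2(z)=s_3(z)\}$ for $j=4$. Each is within $\ell_\infty$-distance $1$ of $z$. Multiply the inequality of Lemma 3 by $\theta(y)$ and sum over $y$. By (10) and (11),
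$$\sigma\gtrsim2\,\mathrm E[w_{12}]+2\,\mathrm E[w_{13}]+4\,\mathrm E\big[\mathbf 1\{s_2=s_3\}w_{14}\big].$$
Since $w_{1j}\ge0$ and $2\cdot\mathbf 1\{s_2=s_3\}=|s_2+s_3|$, the right-hand side is at least
$$2\,\big|\mathrm E[s_1s_3w_{12}]\big|+2\,\big|\mathrm E[s_1s_2w_{13}]\big|+2\,\big|\mathrm E[s_1(s_2+s_3)w_{14}]\big|.$$
Substituting (12) and then (10) proves (9). ∎

## 4. The Hierarchy of $\frac1m$UJ-Extendable Functions

We now construct relaxations. A general construction comes first, and we then refine it for the family (5) so that it matches Theorem 2.

### 4.1. A sufficient condition

A smooth function has a relaxation as soon as its margins exceed a fixed multiple of its third derivatives times the step.

**Theorem 3 (Smooth functions with sufficient margins).** *Let $m$ be even, let $B\subseteq\mathbb Z^n$ be a box, and let $F:\mathbb R^n\to\mathbb R$ be of class $C^3$. Suppose that, on $\overline B$,*
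$$|F_{ijk}|\le K,\qquad\rho_iF\ge n^3K/m\qquad(i,j,k\in[n]).$$
*Then the function equal to $F$ on $B$ and to $+\infty$ elsewhere is $\frac1m$UJ-extendable.*

**Proof.** Put $G(y):=F(y/m)$, $\kappa:=K/m^3$, and $a_{ij}:=|G_{ij}|+n^2\kappa$. On $m\overline B$, the third derivatives of $G$ are bounded by $\kappa$, and $\rho_iG\ge n^3\kappa$. Define
$$u:=G+\frac12\sum_{i<j}\mathbf 1\{s_i\ne s_j\}\,a_{ij}\tag{13}$$
on the box $m\overline B\cap\mathbb Z^n$, and put $u:=+\infty$ elsewhere. Since $m$ is even, $u(mx)=F(x)$ for $x\in B$. It remains to verify the conditions of Lemma 1. Note that each $a_{ij}$ changes by at most $\kappa$ along a unit step.

For (U1), consider the contributions of the terms of (13) to $-s_is_jD_iD_ju(y)$. By (4), the term $G$ contributes at least $-|G_{ij}(y)|-\kappa$. The term for the pair $\{i,j\}$ contributes the average of $a_{ij}$ over two opposite corners of the square, which is at least $a_{ij}(y)-\kappa$. Each other pair contributes at least $-\kappa$. The total is at least $\big(n^2-\binom n2-1\big)\kappa\ge0$.

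For (U2), all coordinates of $y\pm e_i$ have the same parity, so $u=G$ at these two points. Hence
$$u(y+e_i)-2u(y)+u(y-e_i)\ge G_{ii}(y)-\kappa-\sum_{j\ne i}a_{ij}(y)\ge\big(n^3-1-(n-1)n^2\big)\kappa\ge0.\qquad∎$$

### 4.2. A sharp threshold and strictness of the hierarchy

For $R\ge1$ and $\delta\ge0$, let $F^{R,\delta}$ be the function (5) with $A=R$ and $\varphi(t)=R^3\sin(t/R)$. That is,
$$F^{R,\delta}(x)=R\sum_{i<j}(x_i+x_j)^2+4Rx_4^2+\frac\delta2\|x\|_2^2+R^3\sin\frac{x_1+x_2+x_3-x_4}R.$$

**Lemma 6.** *Fix $m\ge1$ and $\delta\ge0$, and put $G(y):=F^{R,\delta}(y/m)$.*

1. *If $\delta>4/m$, then for all sufficiently large $R$ there is a UJ-convex function $u$ with $|u-G|\le10R$ on $\mathbb Z^4$ and $u=G$ on $(2\mathbb Z)^4$.*
2. *If $\delta<4/m$ and $c>0$ is fixed, then for all sufficiently large $R$ there is no UJ-convex function $u$ with $|u-G|\le cR$ on $\mathbb Z^4$.*

**Proof.** Put $\gamma:=1/m^3$. Then
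$$G_{ijk}(y)=-\gamma\,\xi_i\xi_j\xi_k\cos\frac{\langle\xi,y\rangle}{mR},\tag{14}$$
and the fourth derivatives of $G$ are at most $1/R$ in absolute value.

We first prove part 2. Suppose that such a function $u$ exists for arbitrarily large $R$. By (7), Theorem 2 applies with $\sigma=\delta/m^2$ and $\varepsilon=cR$. Take $L:=\lceil R^{3/4}\rceil$, so that the error term in (9) tends to zero. The difference $T_{ijk}G(y)$ is the average of $G_{ijk}$ over a three-dimensional unit cube at $y$. Since $L/R\to0$, equation (14) shows that $\mathrm E_L[T_{ijk}G]\to-\gamma\xi_i\xi_j\xi_k$. Thus (9) gives $\delta/m^2\ge2\gamma+2\gamma$, contradicting $\delta<4/m$.

We next prove part 1. Put $\eta:=140/R$. For $i\ne j$, put $\lambda_{ij}:=3\gamma$ if $4\in\{i,j\}$, and $\lambda_{ij}:=\gamma$ otherwise. For a smooth function $P$ on $\mathbb R^4$, define a function on $\mathbb Z^4$ by
$$U[P]:=P+\frac14\sum_{i<j}(1-s_is_j)(P_{ij}+\lambda_{ij}+\eta)-\frac\gamma4(1-s_1s_2s_3s_4).\tag{15}$$
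Let $u:=U[G]$. Then $u=G$ on $(2\mathbb Z)^4$. By (6), we have $R/m^2\le G_{ij}\le3R/m^2$ for $i\ne j$, so $|u-G|\le10R$ for large $R$.

To verify Lemma 1 at a point $y$, let $P$ be the Taylor polynomial of $G$ of degree three at $y$. By (14), $P_{ijk}=\tau\xi_i\xi_j\xi_k$ for some $\tau$ with $|\tau|\le\gamma$. We use the following relations for $u':=U[P]$, which are verified in Lemma A.1.

- **(a)** If $i\ne j$ and $s_i(y)=s_j(y)$, then $-D_iD_ju'(y)\ge\eta$.
- **(b)** If $s_i(y)\ne s_j(y)$, then $D_iD_ju'(y)\ge\eta+2P_{ij}\big(y+\frac{e_i+e_j}2\big)$.
- **(c)** If $s_j(y)=-s_i(y)$ for all $j\ne i$, then
$$u'(y+e_i)-2u'(y)+u'(y-e_i)=P_{ii}(y)-\sum_{j\ne i}P_{ij}(y)-3\eta-\begin{cases}4\gamma,&i\le3,\\8\gamma,&i=4.\end{cases}$$

On $y+[-1,1]^4$, Taylor's theorem gives $|G-P|\le11/R$ and $|G_{ij}-P_{ij}|\le8/R$. Hence $|u-u'|\le35/R$ at the integer points of this cube. Replacing $u'$ by $u$ therefore changes each left-hand side in (a)–(c) by at most $\eta$.

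For large $R$, the value of $P_{ij}$ in (b) is at least $R/m^2-8/R\ge0$. Thus $u$ satisfies (U1). By (c) and (6), the left-hand side of (U2) is at least
$$\frac{\delta-4/m}{m^2}-4\eta\quad(i\le3),\qquad\frac{4R}{m^2}-8\gamma-4\eta\quad(i=4).$$
These bounds do not depend on $y$, and both are positive for large $R$. Hence $u$ is UJ-convex. ∎

**Theorem 4 (Sharp threshold).** *Let $m$ be even and let $\delta\ge0$. For all sufficiently large $R$, the restriction of $F^{R,\delta}$ to $\mathbb Z^4$ is $\frac1m$UJ-extendable if $\delta>4/m$, and is not $\frac1m$UJ-extendable if $\delta<4/m$.*

**Proof.** The first assertion follows from Lemma 6(1), since $m\mathbb Z^4\subseteq(2\mathbb Z)^4$.

Suppose that $u$ is UJ-convex and $u(mx)=F^{R,\delta}(x)$ on $\mathbb Z^4$. Lemma 2 with $M=16R+\delta$ gives $|u(y)-F^{R,\delta}(y/m)|\le cR$ for all $y$, where $c$ does not depend on $R$. The second assertion now follows from Lemma 6(2). ∎

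The third derivatives of $F^{R,\delta}$ are bounded by $1$, and its margins are at least $\delta$. Hence the order $K/m$ in Theorem 3 cannot be improved.

We can now prove the main theorem.

**Theorem 5 (Every grid gives new functions).** *For every $n\ge4$ and $m\ge2$, there is a function $f:\mathbb Z^n\to\mathbb R$ that is $\frac1m$UJ-extendable but is not $\frac1k$UJ-extendable for any $k<m$.*

**Proof.** Fixing a variable and adding a dummy variable preserve UJ-convexity, so it suffices to treat $n=4$. Fix $\delta$ with $4/m<\delta<4/(m-1)$. For large $R$, take $u$ from Lemma 6(1), and put $f(x):=u(mx)$. Then $f\in\mathcal E_m$ and $|f-F^{R,\delta}|\le10R$ on $\mathbb Z^4$.

Suppose that $f(x)=v(kx)$ for some $k<m$ and some UJ-convex function $v$. Applying Lemma 2 to $H(x):=\hat v(kx)$, we obtain
$$|v(y)-F^{R,\delta}(y/k)|\le30R+32(16R+\delta)\qquad(y\in\mathbb Z^4).$$
Since $\delta<4/k$, Lemma 6(2) excludes this for large $R$. There are finitely many values of $k$, so a single $R$ works for all of them. ∎

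**Corollary 1 (Scaling does not preserve L-extendability).** *Let $n\ge4$. For every integer $\alpha\ge2$, there is an L-extendable function $f:\mathbb Z^n\to\mathbb R$ such that $f^\alpha$ is not L-extendable. If $\alpha\ge3$, then $f$ can be chosen UJ-convex.*

**Proof.** By Theorem 5, for each $m\ge3$ there is a UJ-convex function $u$ such that $x\mapsto u(mx)$ is real-valued and does not belong to $\mathcal E_2$. By convexity of $\hat u$, the function $u$ is also real-valued. For $\alpha\ge3$, take $m=\alpha$ and $f:=u$, which is L-extendable by (2). For $\alpha=2$, take $m=4$ and $f(x):=u(2x)$. ∎

UJ-convex functions are D-convex, and hence are L-extendable through their local convex extensions [15]. Thus scaling can take a function in that subclass outside the whole class of L-extendable functions. The restriction $\alpha\ge3$ in the second assertion is necessary, because scaling a UJ-convex function by $2$ gives an L-extendable function by definition.

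### 4.3. The limit of the hierarchy

We finally determine which functions can be approximated when the grid is unrestricted.

**Theorem 6 (Characterization of the limit).** *Let $n\ge1$ and $f:\mathbb Z^n\to\mathbb R$. The following are equivalent.*

- **(i)** *The function $f$ is the pointwise limit of a sequence in $\bigcup_m\mathcal E_m$.*
- **(ii)** *The function $f$ is the restriction of a diagonally dominant function on $\mathbb R^n$.*

**Proof.** We first prove (ii) ⇒ (i). Let $F$ be a diagonally dominant extension of $f$. Choose smooth diagonally dominant functions $F^{(k)}$ that converge pointwise to $F$. The function $F^{(k)}(x)+\|x\|_2^2/k$ has margins at least $2/k$, and its third derivatives are bounded on $[-k,k]^n$. By Theorem 3, its restriction to $\{-k,\dots,k\}^n$, extended by $+\infty$, belongs to $\mathcal E_m$ for a sufficiently large even $m$. These functions converge pointwise to $f$.

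We next prove (i) ⇒ (ii). Suppose that $u_k(m_kx)\to f(x)$ for all $x\in\mathbb Z^n$, where each $u_k$ is UJ-convex. By (2), we may assume that $m_k\to\infty$. Put $H_k(x):=\hat u_k(m_kx)$.

On each bounded set, the convex functions $H_k$ are uniformly bounded for large $k$. Indeed, convergence at finitely many integer points gives an upper bound, and $H_k(x)\ge2H_k(0)-H_k(-x)$ then gives a lower bound. A uniformly bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence [13, Theorem 10.9]. By a diagonal argument, we may assume that $H_k$ converges locally uniformly to a continuous function $F$ on $\mathbb R^n$. This function extends $f$.

It remains to prove (3). The proof of Lemma 3 uses only values on $y+[-2,2]^n$. After changing signs of variables, it shows that $D_iD_du_k(y)\ge0$ for every $d\in\{-1,1\}^n$ whose $i$th coordinate is $1$, provided that these values are finite. Summing these inequalities gives (3) for $H_k$ whenever $a$, $b$, and the coordinates of $x$ are multiples of $1/m_k$ in a fixed bounded range and $k$ is large. Since $m_k\to\infty$, locally uniform convergence gives (3) for $F$. ∎

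For real-valued functions on $\mathbb Z^n$ with $n\ge4$, Theorems 1, 5, and 6 give the following relations:
$$\{\text{L-extendable}\}=\mathcal E_2\subsetneq\mathcal E_4\subsetneq\mathcal E_8\subsetneq\cdots\subsetneq\bigcup_m\mathcal E_m,$$
$$\bigcup_m\mathcal E_m\subsetneq\{\text{restrictions of diagonally dominant functions}\}\subseteq\{\text{integrally convex}\}.$$

## 5. Conclusion

In dimension at least four, the existence of a UJ-convex relaxation depends on the grid. Each step $1/m$ admits functions that no larger step admits, so L-extendability is not preserved by scaling. The real-valued pointwise limits of the resulting hierarchy are the restrictions of diagonally dominant convex functions, and some of these lie at no finite level. Our separating examples use four variables, and we make no claim about strictness in dimension three.

Two questions are left open. The first is whether $\mathcal E_k\subseteq\mathcal E_m$ can hold for even $k<m$ when $n\ge4$ and $k$ does not divide $m$; the smallest case is $k=4$, $m=6$. The second is how small the effective domain of a counterexample to scaling can be.

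## Appendix A. Difference Relations for Lemma 6

**Lemma A.1.** *Let $P$ be a polynomial of degree at most three on $\mathbb R^4$ with $P_{ijk}=\tau\xi_i\xi_j\xi_k$ and $|\tau|\le\gamma$. Then the function $u':=U[P]$ defined by (15) satisfies relations (a)–(c) at every $y\in\mathbb Z^4$.*

**Proof.** Let $\{i,j,k,l\}=[4]$, and put $\bar y:=y+(e_i+e_j)/2$. All signs below are evaluated at $y$. The second derivatives of $P$ are affine, so the terms of (15) contribute to $D_iD_ju'(y)$ as follows.

| Term of (15) | Contribution |
|---|---|
| $P$ | $P_{ij}(\bar y)$ |
| pair $\{i,j\}$ | $-s_is_j\,(P_{ij}(\bar y)+\lambda_{ij}+\eta)$ |
| pairs $\{i,k\}$ and $\{j,k\}$ | $\frac12(s_i+s_j)s_kP_{ijk}$ |
| pairs $\{i,l\}$ and $\{j,l\}$ | $\frac12(s_i+s_j)s_lP_{ijl}$ |
| pair $\{k,l\}$ | $0$ |
| last term | $\gamma s_1s_2s_3s_4$ |

Suppose first that $s_i=s_j$. Then
$$-D_iD_ju'(y)-\eta=\lambda_{ij}-\gamma s_ks_l-s_i(s_kP_{ijk}+s_lP_{ijl}).$$
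If $4\notin\{i,j\}$, take $l=4$. The right-hand side equals $\gamma(1-s_ks_4)-\tau s_i(s_k-s_4)$, which is nonnegative because $|s_k-s_4|=1-s_ks_4$. If $4\in\{i,j\}$, it equals $\gamma(3-s_ks_l)+\tau s_i(s_k+s_l)$, which is at least $2\gamma-2|\tau|\ge0$. This proves (a).

Suppose next that $s_i\ne s_j$. Then
$$D_iD_ju'(y)=2P_{ij}(\bar y)+\eta+\lambda_{ij}-\gamma s_ks_l,$$
and (b) follows from $\lambda_{ij}\ge\gamma$.

Finally, suppose that $s_j=-s_i$ for all $j\ne i$. Then $u'(y\pm e_i)=P(y\pm e_i)$, whereas
$$u'(y)=P(y)+\frac12\sum_{j\ne i}\big(P_{ij}(y)+\lambda_{ij}+\eta\big)-\frac\gamma2 .$$
We have $P(y+e_i)-2P(y)+P(y-e_i)=P_{ii}(y)$. The sum $\sum_{j\ne i}\lambda_{ij}$ equals $5\gamma$ for $i\le3$ and $9\gamma$ for $i=4$. This proves (c). ∎

## References

Statement numbers in [11] and [14] refer to the arXiv versions.

[1] K. Ando, S. Fujishige, and T. Naitoh. A characterization of bisubmodular functions. *Discrete Mathematics*, 148:299–303, 1996.

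[2] P. Favati and F. Tardella. Convexity in nonlinear integer programming. *Ricerca Operativa*, 53:3–44, 1990.

[3] S. Fujishige. Bisubmodular polyhedra, simplicial divisions, and discrete convexity. *Discrete Optimization*, 12:115–120, 2014.

[4] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28:121–155, 1984.

[5] H. Hirai. L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem. *Discrete Optimization*, 18:1–37, 2015.

[6] H. Hirai. L-convexity on graph structures. *Journal of the Operations Research Society of Japan*, 61(1):71–109, 2018.

[7] H. Hirai and Y. Iwamasa. On $k$-submodular relaxation. *SIAM Journal on Discrete Mathematics*, 30(3):1726–1736, 2016.

[8] Y. Iwamasa. Towards discrete convex analysis over classical root systems. arXiv:2608.16090, 2026.

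[9] V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, 160:416–426, 2012.

[10] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella. Scaling, proximity, and optimization of integrally convex functions. *Mathematical Programming*, 175:119–154, 2019.

[11] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella. Discrete midpoint convexity. *Mathematics of Operations Research*, 45(1):99–128, 2020. arXiv:1708.04579.

[12] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] A. Tamura and K. Tsurumi. Directed discrete midpoint convexity. *Japan Journal of Industrial and Applied Mathematics*, 38:1–37, 2021. arXiv:2001.11676.

[15] K. Yokoyama, Y. Iwamasa, and K. Kimura. A characterization of functions on the integer lattice that are L-extendable through local convex extensions. arXiv:2610.38287, 2026.
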